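# Spare Tokens: A Sharp Threshold for Exact Reward Tilting by Token Order in Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A token-ordering module chooses which provisional token a masked diffusion model commits, without changing the token sampler. DPRM aims such a module at a reward-tilted law, but its rule is guaranteed to attain that law only for deterministic updates. We determine when ordering alone attains the tilt for sampled tokens. The relevant resource is the number of positions that the reward ignores, because committing one of them redraws all other provisional tokens. Consider $n$ content positions, a uniform base order, and inverse temperature $\beta$. With $m$ padding positions, every reward in $[0,1]$ can be tilted exactly on every host if and only if
$$m\ \ge\ \sum_{j=1}^n\bigl(e^\beta/j-1\bigr)_+ .$$
At $\beta=1$, three padding tokens suffice for every length and vocabulary, and two do not. For consistent hosts, padding can be replaced by arbitrarily dependent unscored tokens, and the worst-case threshold remains $(1+o(1))\beta e^\beta$. For local rewards on long sequences with bounded interactions, one unscored token suffices, and with none the error is exponentially small. For additive rewards on long sequences of fair bits, we compute the optimal error exactly.

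## 1 Introduction

Masked diffusion decoders propose a token at every masked position and keep only some of the proposals. The rule that decides what to keep affects the output. It can act as an implicit temperature [2], amplify majority answers [3], steer sentiment [4], or carry a watermark [5].

Bu et al. [1] give this rule a precise target. Their module, DPRM, derives an ordering policy from the host trajectory law tilted by $e^{\beta R}$. They point out that, when tokens are sampled, the Doob transform also changes the token kernel, so their policy need not produce the tilt. For a host with consistent conditionals, that policy in fact leaves the output law unchanged (Sec. 3).

Their interface allows more than this policy uses. The host passes provisional token values to the module, and their single-cell and molecule controllers read those values. This suggests a question about the interface itself:

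*when can a module that only chooses among the host's provisional tokens sample the reward tilt exactly?*

The difficulty lies at the end of decoding. Early rounds offer many proposals, but the last round offers one. A position that the reward ignores helps, because the module can commit it to obtain fresh proposals elsewhere.

We find exactly how many padding positions are needed, and the number stays bounded as the sequence grows. Above the threshold, a controller that reads DPRM's function $h$ reproduces the whole tilted trajectory law. Below it, some host and reward force a quantified error on every controller. We then replace padding by ordinary unscored text, and show that local rewards need far less.

These results concern what ordering can achieve with exact process values. We do not address how to learn those values.

## 2 Token Ordering as Selection among Provisional Tokens

### 2.1 A Generic View of Order-Only Control

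Fix a finite vocabulary. At a partial sequence $s$, the host has a kernel $K_i(\cdot\mid s)$ for each masked position $i$. Write $s^{i,y}$ for $s$ with $y$ placed at $i$. A round has three steps:

1. The host draws fresh independent tokens $Y_i\sim K_i(\cdot\mid s)$ at all masked positions.
2. The controller sees these draws and selects one position $i$.
3. The state becomes $s^{i,Y_i}$, and the other draws are discarded.

Controllers may be randomized and may use the entire past. A law is *realizable* if some controller produces it. A host is *consistent* if its kernels are the conditionals of one joint law $p$.

A base proposal $q_0(i\mid s)$ selects positions without seeing the draws. Its one-step law is $P_s(i,y)=q_0(i\mid s)K_i(y\mid s)$, and its trajectory law from the fully masked state $s_0$ is $\mathbb P_0$. For a terminal reward $R$ and $\beta>0$, put
$$B=e^\beta,\qquad h(s)=\mathbb E_{\mathbb P_0}[e^{\beta R}\mid s],\qquad Z=h(s_0),\qquad \mathbb P_\beta=e^{\beta R}\,\mathbb P_0/Z .$$
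Let $\nu_\beta$ be the terminal law of $\mathbb P_\beta$.

A position is *unscored* if $R$ does not depend on it. We say that a host has $n$ *content* positions and $m$ *padding* positions if the reward, the content kernels, and $q_0$ depend only on the content part of the state. In this case $q_0$ selects only content positions, and trajectories record only content commits.

*Level* $j$ consists of the states with $j$ masked content positions. Let $\kappa_j\ge1$ satisfy $q_0(i\mid s)\le1/\kappa_j$ throughout level $j$. The uniform base order has $\kappa_j=j$.

### 2.2 A Two-Schedule Controller

Assume $R\in[0,1]$, and set
$$a(s)=\frac{h(s)-1}{B-1}\in[0,1].$$
The controller interpolates between two schedules for spending padding, one for $a=0$ and one for $a=1$.

**Stage 1: padding schedules.** Put
$$\ell_j=\max(B/\kappa_j,1),\qquad c_0=0,\qquad c_j=c_{j-1}+\ell_j-1,$$
and suppose $m\ge c_n$. With a single $U$ uniform on $[0,1)$, define for $1\le j\le n$
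$$r_j^0=\lfloor c_{j-1}+U\rfloor,\qquad r_j^1=\lfloor c_{j-1}+\ell_jU\rfloor,\qquad r_{n+1}^0=r_{n+1}^1=m. \tag{1}$$
Schedule $z\in\{0,1\}$ leaves level $j$ with $r_j^z$ padding positions still masked. Its weighted exit and visit probabilities are
$$d^z_{j,r}=B^z\Pr(r_j^z=r),\qquad f^z_{j,r}=B^z\Pr(r_j^z\le r\le r_{j+1}^z). \tag{2}$$
These arrays depend on neither the token kernels nor the reward. The controller uses the arrays and never samples $U$.

**Stage 2: value interpolation.** Define
$$D_{j,r}(s)=(1-a(s))d^0_{j,r}+a(s)d^1_{j,r},\qquad F_{j,r}(s)=(1-a(s))f^0_{j,r}+a(s)f^1_{j,r}.$$

> **Algorithm 1: one round with $j\ge1$ content masks and $r$ padding masks**
>
> 1. Read the provisional content tokens.
> 2. Use the selection rule of Lemma C.1 to commit the pair $(i,y)$ with overall probability
> $$P_s(i,y)\,\frac{D_{j,r}(s^{i,y})}{F_{j,r}(s)}. \tag{3}$$
> 3. If the rule abstains, commit a padding position.

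Padding that remains after the content is complete is committed in any order.

**Computational cost.** Decoding takes $n+m$ denoiser calls. For a consistent host with uniform base order, step 2 has an explicit implementation that evaluates $h$ only at $s$ and at the $j$ provisional successors (Remark C.3). For general hosts, it is the solution of a finite flow problem.

## 3 Theory and Implications

We first recall a background fact and then state three results. All proofs are in Appendix C.

**Background invariance.** On a consistent host, every controller that ignores the provisional values outputs $p$ [2]. Hence $\nu_\beta\propto p\,e^{\beta R}$ for every base proposal. Moreover, $\sum_yK_i(y\mid s)h(s^{i,y})=h(s)$ for every $i$. The position-only process reward of [1] is therefore the same at all positions, and its Gibbs policy equals $q_0$. On such a host, all steering must come from reading the draws.

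**The exact padding threshold.** Let $J=\min(n,\lfloor B\rfloor)$ and $H_J=\sum_{j\le J}1/j$. Define
$$C_n(B)=\sum_{j=1}^n(B/j-1)_+=BH_J-J .$$

**Theorem 3.1 (Padding threshold).**

*(a) For every host, base proposal, and reward $R\in[0,1]$, if $m\ge\sum_{j\le n}(B/\kappa_j-1)_+$, then the content trajectory of Algorithm 1 has law exactly $\mathbb P_\beta$. In particular, $m\ge C_n(B)$ suffices for the uniform base order.*

*(b) Suppose $m<C_n(B)$, so that $\alpha=(J+m)/(BH_J)<1$. There are a consistent host with $n$ content and $m$ padding positions and a binary reward such that the output law $\nu$ of every controller satisfies*
$$\mathrm{TV}(\nu,\nu_\beta)\ge(1-\sqrt\alpha)^2 .$$
*If $n\le B$, any smaller lower bound can be obtained with independent uniform content tokens.*

Part (a) does not require consistency. When the host is consistent, background invariance shows that $C_n(B)$ padding positions realize the terminal tilt of every base proposal, including confidence order.

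For $n\ge B$, the threshold is $\beta e^\beta+O(e^\beta)$. Its leading term persists if a small error is allowed. With $m\le\theta\beta e^\beta$ and $\theta<1$, part (b) gives worst-case error at least $(1-\sqrt\theta)^2-o(1)$ as $\beta\to\infty$.

The construction also covers rewards whose range grows with length.

**Corollary 3.2 (Bounded one-step values).** *Let $R$ be any real reward. Suppose that, at each state, the values $h(s^{i,y})$ on the support of $P_s$ are within a factor $\Gamma>1$ of each other. Then $\sum_j\lceil(\Gamma/\kappa_j-1)_+\rceil$ padding positions suffice to realize $\mathbb P_\beta$. For the uniform base order, this is at most $\Gamma(1+\log\Gamma)$.*

**Unscored text in place of padding.** A reward may read only a fixed answer field and ignore the reasoning before it. Committing a reasoning token changes the answer distribution, so that commit must be steered as well. To leading order, this needs no additional positions.

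**Theorem 3.3 (Dependent unscored tokens).** *Let the host be consistent, and let $R\in[0,1]$ depend on $n$ positions and ignore $m$ others. Fix $\varepsilon\in(0,\frac12)$ and put $B'=(B-2\varepsilon)/(1-2\varepsilon)$. If*
$$m\ge C_n(B')+\lceil B/\varepsilon\rceil-2,$$
*then $\nu_\beta$ is realizable jointly on all $n+m$ positions. Consequently, as $\beta\to\infty$, the least number of unscored positions that suffices for all lengths, consistent hosts, and such rewards is*
$$\bigl(1+O(\beta^{-1/2})\bigr)\,\beta e^\beta .$$

**Local rewards.** Now consider a consistent host $p>0$ on $L$ positions. Call it *$\gamma$-regular* if
$$p(y,x_{-i})\,p(y',x'_{-i})\le e^\gamma\,p(y',x_{-i})\,p(y,x'_{-i})$$
for all positions $i$, values $y,y'$, and contexts $x_{-i},x'_{-i}$. Independent tokens have $\gamma=0$. Markov random fields with bounded total interaction per site have bounded $\gamma$, with no mixing assumption.

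**Theorem 3.4 (Local rewards).** *Let $p$ be $\gamma$-regular. Let $\beta R(x)=\sum_e\varphi_e(x_e)$, where $\varphi_e\ge0$ and each $e$ is a nonempty set of at most $\Delta$ positions. Suppose $\lambda_i:=\sum_{e\ni i}\max\varphi_e\le\lambda$ for all $i$. For $L\ge L_0(\gamma,\lambda,\Delta)$, some realizable $\nu$ satisfies*
$$\mathrm{TV}(\nu,\nu_\beta)\le\prod_{i=1}^L(1-e^{-\lambda_i})^{1/\Delta}.$$
*In particular, if one position belongs to no term, then $\nu_\beta$ is exactly realizable.*

The reward may have range proportional to $L$, and $L_0$ does not depend on the vocabulary. Without an unscored position, an exponentially small error can be unavoidable.

**Corollary 3.5 (Exact error for fair bits).** *For $L$ independent fair bits, $R(x)=\sum_ix_i$, and $L\ge L_0(\beta)$,*
$$\min_{\nu\ \mathrm{realizable}}\mathrm{TV}(\nu,\nu_\beta)=\tfrac12\tanh(\beta/2)^L .$$

## 4 Worked Examples

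**Numerical thresholds.** Theorem 3.1 gives the following padding requirements over all sequence lengths.

| $\beta$ | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\sup_nC_n(e^\beta)$ | 0.65 | 2.08 | 12.16 | 52.26 |
| Necessary and sufficient $m$ | 1 | 3 | 13 | 53 |

Most hosts in [1] use $\beta=1$. At that value, Theorem 3.3 with $\varepsilon=\frac14$ shows that 15 arbitrarily dependent unscored tokens also suffice.

**A controller at the threshold.** Take $n=2$, $B=8/3$, and $m=C_2(B)=2$. The nonzero rows of (2) are as follows.

| $(j,r)$ | $f^0$ | $d^0$ | $f^1$ | $d^1$ |
|---|---|---|---|---|
| $(2,2)$ | $1$ | $2/3$ | $8/3$ | $2$ |
| $(2,1)$ | $1/3$ | $1/3$ | $2/3$ | $2/3$ |
| $(1,2)$ | $2/3$ | $0$ | $2$ | $2/3$ |
| $(1,1)$ | $1$ | $0$ | $2$ | $1$ |
| $(1,0)$ | $1$ | $1$ | $1$ | $1$ |

Suppose the host produces two fair bits and the reward is $1$ when they agree. The controller completes an agreeing pair with two, one, or zero padding masks left with probabilities $2/11$, $3/11$, and $3/11$. Their sum is $8/11=B/(B+1)$, as the tilt requires. Without padding, every controller produces agreement with probability $1/2$.

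## 5 Conclusion, Limitation and Future Work

An ordering module can realize the full Doob tilt of a stochastic host if it reads provisional tokens and has enough unscored positions. The worst-case requirement is about $\beta e^\beta$ positions, and it falls to one for local rewards on long sequences with bounded interactions. A decoder that commits predictable padding first gives up this resource.

The analysis assumes exact values, fresh independent proposals, and one commit per round. A learned denoiser that is inconsistent and also reacts to revealed padding is covered by neither Theorem 3.1 nor Theorem 3.3. The vocabularies in the lower bound depend on the parameters. Theorem 3.4 is an existence result with a large, unoptimized $L_0$. Learned values, parallel commits, and the exact threshold for dependent unscored tokens remain open.

## Appendix A: Supplement Roadmap

Appendix B places the results in the literature. Section C.1 proves a one-round selection lemma used in every construction. Sections C.2 and C.3 prove the two halves of Theorem 3.1. Section C.4 modifies C.2 to prove Theorem 3.3. Section C.5 proves Theorem 3.4 and relies only on C.1.

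## Appendix B: Extended Related Work

**Ordering and provisional tokens.** Hayakawa et al. [2] separate choosing before sampling from choosing after sampling, and analyze the MaskGIT rule. Che et al. [3] compute how a given rule changes the odds at one position. Target-aware commitment is studied empirically in [4, 5]. Differences between reveal policies caused by incompatible kernels are bounded in [6]. Our question is the inverse one: the target law is prescribed, and we ask what any rule needs in order to produce it.

**Selection among candidates.** Soft Best-of-$N$ approximates a tilt with a polynomial error bound [7], which [1] applies stage by stage. ExpBoN achieves geometric error [8], and [9] studies the candidate budget for selecting a whole response. The exact feasibility condition for one selection is Border's condition [10]. Related transport problems arise in multi-draft speculative decoding [11, 12].

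Lemma C.1 and the case $n=1$ of Theorem 3.1 follow directly from that condition, and we do not claim them as new. The contribution is the sequential problem, where every redraw consumes a position and all levels share one hard budget.

**Proof ingredients.** The rounding in (1) is systematic sampling [13]. Describing a sampler by conserved flows follows [14]. The lower bound uses Shamir's secret sharing [15], and Section C.5 uses the Edwards–Sokal expansion [16].

## Appendix C: Formal Statements and Proofs

### C.1 One-round selection

**Lemma C.1.** *Let $Y_i\sim K_i$ be finitely many independent variables with finite ranges. Let $\pi$ be a probability vector with $\pi_i\le1/\kappa$, where $\kappa\ge1$, and put $P(i,y)=\pi_iK_i(y)$. Suppose that, on the support of $P$,*
$$0\le d\le f,\qquad \max d\le\kappa\min f,\qquad \mathbb E_Pf>0 .$$
*Then there is a randomized rule that either returns a pair $(i,Y_i)$ or abstains, and returns each $(i,y)$ with probability $P(i,y)d(i,y)/\mathbb E_Pf$.*

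*Proof.* Give each outcome of $(Y_i)_i$ a supply equal to its probability, and connect it to the pairs that it contains. Give each pair its required probability as a demand. By max-flow min-cut, the demands can be met if, for every set $A$ of pairs,
$$\frac{\mathbb E_P[d\,\mathbf 1_A]}{\mathbb E_Pf}\le1-\prod_i(1-u_i),\qquad u_i=\Pr\bigl((i,Y_i)\in A\bigr). \tag{4}$$

Put $u=P(A)=\sum_i\pi_iu_i$. Since $\kappa\pi_i\le1$, weighted AM–GM gives
$$\prod_i(1-u_i)\le\prod_i(1-u_i)^{\kappa\pi_i}\le(1-u)^\kappa\le\frac{1-u}{1+(\kappa-1)u}.$$
The last step uses $1+t\le e^t$ twice. So the right side of (4) is at least $\kappa u/(1+(\kappa-1)u)$.

Let $f_*=\min f$ and $x=\mathbb E_P[d\,\mathbf 1_A]\le\kappa uf_*$. If $x=0$, then (4) is immediate. Otherwise $f_*>0$, and $\mathbb E_Pf\ge x+(1-u)f_*$ gives
$$\frac{x}{\mathbb E_Pf}\le\frac{x}{x+(1-u)f_*}\le\frac{\kappa u}{1+(\kappa-1)u}.\qquad\square$$

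### C.2 Sufficiency of padding

#### Step 1: properties of the schedules

**Lemma C.2.** *Both schedules satisfy $0\le r^z_1\le\dots\le r^z_n\le m$. For $1\le j\le n$ and $0\le r\le m$,*
$$f^z_{j,r}=d^z_{j+1,r}+(f^z-d^z)_{j,r+1}, \tag{5}$$
$$d^z_{j,r}\le f^z_{j,r},\qquad \max_zd^z_{j,r}\le\kappa_j\min_zf^z_{j,r}. \tag{6}$$
*Also, $f^z_{j,0}=d^z_{j,0}$ and $\sum_rd^z_{1,r}=B^z$.*

*Proof.* The sequence $c_j$ is nondecreasing, and
$$c_{j-1}+\ell_jU=(1-U)c_{j-1}+U(c_j+1).$$
So both arguments of the floors in (1) are nondecreasing in $j$ and smaller than $m+1$.

The event $\{r^z_j\le r\le r^z_{j+1}\}$ is the disjoint union of $\{r^z_{j+1}=r\}$ and $\{r^z_j<r+1\le r^z_{j+1}\}$. This proves (5). The inequality $d^z\le f^z$ and the two final identities follow from (2).

For the remaining inequality, consider
$$E=\{\lfloor c_{j-1}+U\rfloor\le r\le\lfloor c_j+U\rfloor\}.$$
We have $d^0_{j,r}\le\Pr(E)\le f^0_{j,r}$. The variable $r+1-U$ is uniform on $(r,r+1]$, and $E$ says that it lies in $(c_{j-1},c_j+1]$. The latter interval has length $\ell_j$, so
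$$\Pr(E)=\operatorname{length}\bigl([r,r+1]\cap[c_{j-1},c_j+1]\bigr)=\ell_j\Pr(r_j^1=r).$$
Thus $d^1_{j,r}=(B/\ell_j)\Pr(E)$. Since $1\le B/\ell_j\le\kappa_j$, we obtain
$$d^0_{j,r}\le d^1_{j,r}\le\kappa_jf^0_{j,r}.$$
Together with $d^1\le f^1$, this proves (6). $\square$

#### Step 2: the law of the controller

*Proof of Theorem 3.1(a).* The tower property gives $\sum_{i,y}P_s(i,y)a(s^{i,y})=a(s)$. The same identity holds for $D_{j,r}$ and $F_{j,r}$, which are affine in $a$.

Whenever $F_{j,r}(s)>0$, inequality (6) lets us apply Lemma C.1 with
$$d(i,y)=D_{j,r}(s^{i,y}),\qquad f(i,y)=F_{j,r}(s^{i,y}).$$
This realizes (3). The rule abstains with probability $1-D_{j,r}(s)/F_{j,r}(s)$, which is zero when $r=0$.

Let $\eta$ be a sequence of content commits that leads to a state $s$ at level $j\ge1$. We claim that
$$\Pr\bigl(\text{the controller visits }(\eta,r)\bigr)=\mathbb P_0(\eta)F_{j,r}(s)/Z. \tag{7}$$
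In particular, states with $F=0$ are never visited. Initially $F_{n,m}(s_0)=h(s_0)=Z$, so (7) holds.

Any later visit follows a content commit or a padding commit. By induction, these contribute
$$\mathbb P_0(\eta)D_{j+1,r}(s)/Z\qquad\text{and}\qquad\mathbb P_0(\eta)(F-D)_{j,r+1}(s)/Z,$$
respectively. Each expression vanishes if its predecessor is absent or has $F=0$. Their sum is (7), by (5).

Finally, let $\eta$ be a complete trajectory with output $x$. Summing over the padding count at the last content commit shows that its probability is
$$\frac{\mathbb P_0(\eta)}Z\sum_rD_{1,r}(x)=\frac{\mathbb P_0(\eta)}Z\bigl(1+(B-1)a(x)\bigr)=\mathbb P_\beta(\eta).\qquad\square$$

*Proof of Corollary 3.2.* The preceding proof uses only the one-step laws $P_s$, the bounds $\kappa_j$, and a terminal weight in $[1,B]$. Apply it to a single step from a state $s$ at level $j$, with $\Gamma$ in place of $B$ and weight $h(s^{i,y})/\min_{(i',y')\in\operatorname{supp}P_s}h(s^{i',y'})$.

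This realizes the Doob transition $P_s(i,y)h(s^{i,y})/h(s)$ using at most $\lceil(\Gamma/\kappa_j-1)_+\rceil$ padding positions. The product of these transitions is $\mathbb P_\beta$. When $\kappa_j=j$, the total is at most $\sum_{j\le\Gamma}\Gamma/j\le\Gamma(1+\log\Gamma)$. $\square$

**Remark C.3 (Explicit selection).** Suppose the host is consistent and the base order is uniform. At each masked content position, toss a coin with heads probability $a(s^{i,Y_i})$. Given $s$, these coins are i.i.d. with mean $a=a(s)$.

We want to select a uniformly chosen head with total probability $t_1=ad^1_{j,r}/F_{j,r}(s)$, and a uniformly chosen tail with total probability $t_0=(1-a)d^0_{j,r}/F_{j,r}(s)$. Inequality (4), applied to the coins, gives $t_1\le1-(1-a)^j$ and $t_0\le1-a^j$. Also, $t_0+t_1\le1$.

We can therefore supply $t_1$ first from the all-heads event, supply $t_0$ first from the all-tails event, and take both remainders from the mixed event. By Bayes' rule, the selected pair has law (3).

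### C.3 Necessity of padding

*Proof of Theorem 3.1(b).* Make the padding tokens constant. Put
$$t=\alpha^{-1/2}-1,\qquad \delta=\frac{t}{BH_J}.$$
Since $\alpha\ge1/(BH_J)$, we have $0<\delta<1$.

**Step 1: the host.** Fix a prime field with more than $n$ elements. Independently for $j=1,\dots,J$, draw $\xi_j\sim\mathrm{Bernoulli}(\delta/j)$ and a polynomial $\Phi_j$ of degree at most $n-j$. Its constant term is $\xi_j$, and its other coefficients are independent and uniform. Content token $i$ is $(\Phi_1(i),\dots,\Phi_J(i))$.

By polynomial interpolation, any $n-j$ tokens are independent of $\xi_j$, and any $n-j+1$ tokens determine it. Let $A=\{\text{some }\xi_j=1\}$ and $R=\mathbf 1_A$.

**Step 2: a bound for every controller.** Every reachable state has positive probability under $p$. The value of $\xi_j$ is determined by the content commit at level $j$. In any round at that level, each of the $j$ provisional content tokens would give $\xi_j=1$ with probability $\delta/j$, conditionally on the past.

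The round therefore offers such a token with probability at most $\delta$. There are at most $J+m$ rounds at levels $1,\dots,J$, so
$$\nu(A)\le\delta(J+m)=\alpha t .$$

**Step 3: the target.** The odds of $A$ under $p$ are
$$\prod_{j\le J}(1-\delta/j)^{-1}-1\ge\delta H_J .$$
Tilting multiplies the odds by $B$, so $\nu_\beta(A)\ge t/(1+t)$. Hence
$$\mathrm{TV}(\nu,\nu_\beta)\ge\frac t{1+t}-\alpha t=(1-\sqrt\alpha)^2 .$$

**Step 4: independent tokens.** Suppose $n\le B$, so that $J=n$. Let the content tokens be independent and uniform on $\mathbb Z_v$. For nonempty $T\subseteq[n]$, put
$$w_T=\int_0^1u^{|T|-1}(1-u)^{n-|T|}\,du=\frac{1}{|T|\binom n{|T|}} .$$
Let $A_T$ be the event that $\sum_{i\in T}x_i$ lies in a fixed set of $\lfloor v\delta w_T\rfloor$ residues. Take $A=\bigcup_TA_T$ and $R=\mathbf 1_A$.

Consider a round with masked content set $M$ of size $j\ge1$. A provisional token can complete $A_T$ only if $|T\cap M|=1$, and it does so with probability at most $\delta w_T$. By the binomial theorem,
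$$\sum_{T:\,|T\cap M|=1}w_T=j\int_0^1(1-u)^{j-1}du=1 .$$
So again $\nu(A)\le\delta(n+m)=\alpha t$.

The events $A_T$ are pairwise independent under $p$, because any two distinct sets differ in some coordinate. For $N=\sum_T\mathbf 1_{A_T}$, Cauchy–Schwarz gives
$$p(A)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac{\mathbb EN}{1+\mathbb EN}.$$
The odds of $A$ are thus at least $\mathbb EN$, which tends to $\delta H_n$ as $v\to\infty$. Step 3 then gives any bound smaller than $(1-\sqrt\alpha)^2$. $\square$

### C.4 Dependent unscored tokens

*Proof of Theorem 3.3.* Here $h(s)=\mathbb E_p[e^{\beta R}\mid s]$ conditions on all revealed tokens. By consistency, $a(s)=(h(s)-1)/(B-1)$ is preserved in mean when any one position is revealed from its kernel. The indices $j$ and $r$ now count scored and unscored masks.

**Step 1: mixed schedules.** Put $\rho=\lceil B/\varepsilon\rceil-2$. Build the schedules (1) with $B'$, $\kappa_j=j$, and $m-\rho$ padding positions, and then add $\rho$ to every $r^z_j$. Let $\bar d^z$ and $\bar f^z$ be their unweighted exit and visit probabilities. Set
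$$d^0=(1-\varepsilon)\bar d^0+\varepsilon\bar d^1,\qquad d^1=\varepsilon\bar d^0+(B-\varepsilon)\bar d^1,$$
and define $f^0,f^1$ in the same way.

Identity (5) is preserved by linearity, and the total masses are $1$ and $B$. Moreover,
$$(d^0,d^1)=(1-2\varepsilon)(\bar d^0,B'\bar d^1)+\varepsilon(\bar d^0+\bar d^1)(1,1),$$
and likewise for $f$. The first summand satisfies (6) by Lemma C.2. The second satisfies (6) because its two entries agree. The inequalities in (6) are preserved by addition, so the new arrays satisfy them too.

All four mixing coefficients lie in $[\varepsilon,B-\varepsilon]$. Hence $(f^0-d^0)_{j,r}$ and $(f^1-d^1)_{j,r}$ are within a factor $B/\varepsilon-1$ of each other. Both vanish unless $r\ge\rho+1$, and $\rho+1\ge B/\varepsilon-1$. Defining $D,F$ as before and $T=F-D$, we obtain
$$\max_sT_{j,r}(s)\le r\min_sT_{j,r}(s). \tag{8}$$

**Step 2: the controller.** First apply (3) to the scored draws, with the uniform proposal. This rule abstains with probability $T_{j,r}(s)/F_{j,r}(s)$, independently of the unscored draws.

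On abstention, apply Lemma C.1 to the $r$ unscored draws, with the uniform proposal and $d=f=T_{j,r}(s^{i,y})$. This is allowed by (8), and this second rule never abstains. An unscored pair is therefore committed with overall probability
$$\frac{K_i(y\mid s)}r\cdot\frac{T_{j,r}(s^{i,y})}{F_{j,r}(s)} .$$
When $j=0$, reveal the remaining positions in a fixed order.

**Step 3: the output law.** Write $p(s)$ for the marginal probability of the revealed values. For $j\ge1$, we claim that
$$\Pr(\text{visit }s)=\frac{p(s)F_{j,r}(s)}{Z\binom nj\binom mr}.$$
This holds at $s_0$. A later state has $n-j$ predecessors through scored commits and $m-r$ through unscored commits. We use $(n-j)\binom nj=(j+1)\binom n{j+1}$ and the same identity for $m,r$. By induction, the two groups contribute $D_{j+1,r}(s)$ and $T_{j,r+1}(s)$, each multiplied by $p(s)/(Z\binom nj\binom mr)$. Identity (5) proves the claim.

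By the same count, a state $s$ with $j=0$ and $r$ unscored masks is entered through a scored commit with probability $p(s)D_{1,r}(s)/(Z\binom mr)$. It is then completed according to $p(\cdot\mid s)$. For each $r$, an output $x$ extends $\binom mr$ such states, all with $a(s)=a(x)$. Its probability is therefore
$$p(x)\sum_rD_{1,r}(x)/Z=\nu_\beta(x).$$

Finally, $\sup_nC_n(B)=B\log B+O(B)$. Taking $\varepsilon=\beta^{-1/2}$ gives the asymptotic upper bound. Constant padding is a special case of unscored text, so Theorem 3.1(b) gives the lower bound. $\square$

### C.5 Local rewards

#### Step 1: a criterion for the last few reveals

Let $\tau=(\tau_1,\dots,\tau_b)$ range over ordered tuples of $b\le L$ distinct positions. It lists the last $b$ reveals, with $\tau_1$ revealed last.

**Lemma C.4.** *Let $p$ be $\gamma$-regular, $G\ge1$, and $b\ge G^3e^{2\gamma}$. Suppose positive functions $g_\tau$ satisfy the following conditions.*

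1. *$g_\tau(x)$ does not depend on $x_{\tau_1}$.*
2. *$g_\tau(x)\le2g_{\tau'}(x')$ whenever $\tau'$ is a reordering of $\tau$ and $x=x'$ outside $\tau$.*
3. *Replacing one entry of $\tau$, or changing one coordinate of $x$, changes $g_\tau(x)$ by a factor of at most $G$.*

*Then the law proportional to $p\sum_\tau g_\tau$ is realizable.*

*Proof.* For permutations $\sigma$ of the positions, define $Q(x,\sigma)\propto p(x)g_{(\sigma_1,\dots,\sigma_b)}(x)$. Position $\sigma_k$ is revealed when $k$ masks remain. The $x$-marginal of $Q$ is the desired law.

It suffices to realize the $Q$-conditional law of the next state given the current state, since the resulting chain has the same state marginals. At a state $s$ with masked set $M$ of size $k$, this conditional law is proportional to $K_i(y\mid s)w(i,y)$, where
$$w(i,y)=\mathbb E_p[W_i\mid s^{i,y}],\qquad W_i=\sum_{\sigma:\ \{\sigma_1,\dots,\sigma_k\}=M,\ \sigma_k=i}g_{(\sigma_1,\dots,\sigma_b)} .$$
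By Lemma C.1 with $d=f=w$, we need only show $\max w\le k\min w$.

If $k=1$, then $w$ is constant by condition 1.

If $2\le k\le b$, exchange $i$ and $i'$ in $\sigma$. Condition 2 gives $W_i(x)\le2W_{i'}(x')$ for all completions $x,x'$ of $s$. Hence $\max w\le2\min w$.

If $k>b$, the same exchange replaces at most one of the first $b$ entries, so $W_i\le GW_{i'}$ pointwise. Changing $y$ changes $W_i$ by a factor of at most $G$. By regularity, it changes the conditional probabilities of the other masked coordinates by a factor of at most $e^\gamma$. Thus $w(i,y)$ is within a factor $Ge^\gamma$ of $\mathbb E_p[W_i\mid s]$, and
$$\max w\le G^3e^{2\gamma}\min w\le k\min w.\qquad\square$$

#### Step 2: expanding the reward

Given $x$, activate each term $e$ independently with probability $1-e^{-\varphi_e(x_e)}$. Let $I$ be the set of positions in no active term, and define
$$h_S(x)=e^{\beta R(x)}\Pr\nolimits_x(I=S)=\sum_{\omega:\,I(\omega)=S}\ \prod_{e\in\omega}\bigl(e^{\varphi_e(x_e)}-1\bigr),$$
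where $\omega$ ranges over sets of active terms. Then $\sum_Sh_S=e^{\beta R}$, and $h_S$ does not depend on $x_S$.

Fix $G=2e^\lambda$ and $b=\lceil G^3e^{2\gamma}\rceil$. Writing $(N)_b$ for the falling factorial, set
$$g_\tau=\sum_{S\supseteq\tau}\frac{h_S}{(|S|)_b}+\frac1{(L-1)_{b-1}}\left[\sum_{S\ni\tau_1,\ |S|<b}\frac{h_S}{|S|}+\frac1L\,\mathbb E_p[h_\varnothing\mid x_{-\tau_1}]\right]. \tag{9}$$
Condition 1 of Lemma C.4 holds term by term. Counting tuples gives
$$\sum_\tau g_\tau=e^{\beta R}-h_\varnothing+\frac1L\sum_i\mathbb E_p[h_\varnothing\mid x_{-i}]. \tag{10}$$
This function has mean $Z$ under $p$.

#### Step 3: checking the ratio conditions

All asymptotics below are as $L\to\infty$. They are uniform over $x$, $\tau$, and all hosts and rewards with the given $\gamma,\lambda,\Delta$.

Put
$$\mu(x)=\mathbb E_x|I|=\sum_i\exp\Bigl(-\sum_{e\ni i}\varphi_e(x_e)\Bigr)\ge Le^{-\lambda}.$$
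Changing one coordinate of $x$ changes $\mu$ by at most $\Delta\lambda$.

Expose the activations one at a time. The Doob martingale of $|I|$ has increments bounded by $\Delta$. Its conditional variances sum to at most $\Delta^2\sum_e\varphi_e(x_e)\le\Delta^2\lambda L$. For increments bounded by $\Delta$ and variance sum at most $v$, Freedman's inequality [17] bounds the probability of a deviation of at least $t$ by $2\exp(-t^2/(2v+2\Delta t/3))$. Therefore
$$\Pr\nolimits_x\bigl(\,\bigl||I|-\mu(x)\bigr|\ge L^{3/4}\bigr)\le e^{-\Omega(\sqrt L)}. \tag{11}$$

The first sum in (9) equals $e^{\beta R(x)}\,\mathbb E_x[1/(|I|)_b\,;\ \tau\subseteq I]$. Since $\Pr_x(\tau\subseteq I)\ge e^{-b\lambda}$, inequality (11) shows that it is
$$(1+o(1))\,e^{\beta R(x)}\Pr\nolimits_x(\tau\subseteq I)\,\mu(x)^{-b}.$$
The rest of (9) is at most $(1+e^\lambda)e^{\beta R(x)}\max_{x'}\Pr_{x'}(|I|<b)$. By (11), this is $o(e^{\beta R(x)}L^{-b})$. Hence
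$$g_\tau(x)=(1+o(1))\exp\Bigl(\sum_{e:\,e\cap\tau=\varnothing}\varphi_e(x_e)\Bigr)\mu(x)^{-b}. \tag{12}$$

Under the changes in condition 2, the exponent in (12) stays fixed. Under either change in condition 3, it moves by at most $\lambda$. In all these cases, $\mu$ changes by a factor $1+o(1)$. Both conditions therefore hold for $L\ge L_0(\gamma,\lambda,\Delta)$.

#### Step 4: the remaining error

*Proof of Theorem 3.4.* By Lemma C.4, the law $\nu=p\sum_\tau g_\tau/Z$ is realizable. By (10), it differs from $\nu_\beta$ only by redistributing the measure $p\,h_\varnothing/Z$. So
$$\mathrm{TV}(\nu,\nu_\beta)\le\mathbb E_ph_\varnothing/Z=\mathbb E_{x\sim\nu_\beta}\Pr\nolimits_x(I=\varnothing).$$

Finner's inequality [18] states that $\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{1/\Delta}$ for events determined by independent variables, provided each variable is used by at most $\Delta$ events. Apply it to $E_i=\{i\notin I\}$, for which $\Pr_x(E_i)\le1-e^{-\lambda_i}$. $\square$

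*Proof of Corollary 3.5.* Take $\varphi_i(x_i)=\beta x_i$. Then $p\,h_\varnothing/Z$ is supported on the all-ones string and has mass
$$\Bigl(\frac{e^\beta-1}{e^\beta+1}\Bigr)^L=\tanh(\beta/2)^L .$$
In (10), this mass has one uniformly chosen coordinate resampled, so exactly half of it moves. The realizable law $\nu$ thus has error $\frac12\tanh(\beta/2)^L$.

Conversely, every controller must commit a fresh fair bit in the last round, so the parity of its output is uniform. Under $\nu_\beta$,
$$\mathbb E(-1)^{\sum_ix_i}=(-\tanh(\beta/2))^L .$$
The two probabilities of even parity differ by $\frac12\tanh(\beta/2)^L$, which gives the matching lower bound. $\square$
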